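\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An exact criterion for posterior propriety in Rician models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rician distribution describes the magnitude of a noisy complex signal. Achire, Ramos and Ramos gave a sufficient condition for its posterior to be proper under product priors with power tails. We give a necessary and sufficient condition that holds for every prior satisfying a one-sided doubling inequality in the noise level. It allows any regression function, any pattern of left, right and interval censoring, noncentral chi observations and correlated noise. For completely arbitrary priors we give a growth test with the sharp constant $1/2$. In the setting of Achire et al., the requirement $n>\max(2(r_\infty+1),k+1)$ on the sample size is replaced by the exact one, $2n>\max(k+r_\infty+2,k+1)$, and we determine all finite posterior moments. We also derive the reference priors, which they left open, and show that these and the Jeffreys prior give proper posteriors for an uncensored sample exactly when it has two distinct values. In uncensored log-linear regression with an intercept, a flat prior on the coefficients never gives a proper posterior, while the Jeffreys prior does unless the data are fitted exactly.
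\end{abstract}

\section{Introduction}

Suppose that a complex signal of amplitude $\eta$ is disturbed in each coordinate by independent Gaussian noise of standard deviation $\alpha$, and that only its magnitude is recorded. The measurement then follows the distribution of Rice \cite{rice}, with density
\begin{equation}\label{dens}
f(x;\eta,\alpha)=\frac{x}{\alpha^2}\exp\left(-\frac{x^2+\eta^2}{2\alpha^2}\right)I_0\left(\frac{\eta x}{\alpha^2}\right),\qquad x>0,
\end{equation}
where $I_\nu$ is the modified Bessel function of the first kind. In magnetic resonance imaging the amplitude usually depends on covariates, small values are recorded as zero, and combining several coils can turn (\ref{dens}) into a noncentral chi density \cite{gasbarra,wegmann}.

Bayesian analyses of these models often use improper priors. Lauwers et al.\ \cite{lauwers} proposed a power prior for $(\alpha,\eta)$. Gasbarra et al.\ \cite{gasbarra} put a flat prior on the coefficients of a log-linear Rician regression. Wegmann et al.\ \cite{wegmann} treated noncentral chi regression, but with proper priors. An improper prior can be used only if the posterior has finite mass.

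The closest earlier work is that of Achire, Ramos and Ramos \cite{achire}, and we know of no later strengthening of it. They consider $n$ uncensored observations from (\ref{dens}), not all equal, and a prior $\alpha^k\pi(\eta)$, where $\pi(\eta)$ is of order $\eta^{r_0}$ at zero and $\eta^{r_\infty}$ at infinity. By their Theorem 3.4, the posterior is improper if $r_0\le-1$, and proper if
\begin{equation}\label{old}
r_0>-1\quad\text{and}\quad n>\max\big(2(r_\infty+1),\,k+1\big).
\end{equation}
They deduce that the Jeffreys posterior is proper for $n>2$. Among the problems that they leave open are reference priors, censoring and covariates.

We show that in their setting the posterior is proper \emph{if and only if}
\begin{equation}\label{new}
r_0>-1\quad\text{and}\quad 2n>\max\big(k+r_\infty+2,\,k+1\big).
\end{equation}
This is a special case of our main theorem, which needs neither a product prior, nor power tails, nor identically distributed or fully observed data. The theorem says that propriety is decided by a weighted prior mass of the parameters whose signal lies within one noise level of the data. No Bessel function appears in this criterion. We combine it with a uniform estimate of the Fisher information to treat the Jeffreys prior, also in nonlinear regression, and to derive the reference priors.

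Several ingredients have precedents. Completing the square against $e^{-y}I_0(y)$ is the starting point of the proof in \cite{achire}. In linear regression, exact fits are a known cause of impropriety \cite{fernandez}, and for interval data their absence is a known sufficient condition for propriety under suitable priors \cite{rubio}. The cone condition in Theorem \ref{loglin} is of the kind found by Diaconis and Ylvisaker \cite{diaconis} for conjugate priors. The Rician information matrix was studied by Idier and Collewet \cite{idier}.

Section 2 sets up the likelihood and estimates the Fisher information. Section 3 contains the main theorem and the exact thresholds for propriety and moments. Section 4 treats the power, Jeffreys and reference priors, Section 5 treats regression, and Section 6 concludes. The longer proofs are in the appendices.

\section{Likelihood and Fisher Information}

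We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$. The latter relation is written $\propto$ in \cite{achire}. Constants may depend on the data, the model and the prior, but not on the parameters.

\subsection{The likelihood}

Fix an integer $m\ge1$ and a unit vector $\be\in\R^m$. Let $\beta$ range over a measurable space $\mathcal B$, and let $\eta_1,\dots,\eta_n:\mathcal B\to[0,\infty)$ be measurable. The model is
\begin{equation}\label{model}
X_i=|\eta_i(\beta)\be+\alpha\xi_i|,\qquad i=1,\dots,n,
\end{equation}
where $\alpha>0$ and the $\xi_i$ are independent standard normal vectors in $\R^m$. The Rician case is $m=2$. The \emph{one-sample model} has $\beta=\eta\in(0,\infty)$ and $\eta_i(\beta)=\eta$ for all $i$. An observation with amplitude $\eta$ has the noncentral chi density
\begin{equation}\label{chi}
f(x;\eta,\alpha)=\frac{x^{m-1}}{\alpha^m}\,e^{-(x-\eta)^2/(2\alpha^2)}\,h\left(\frac{\eta x}{\alpha^2}\right),\qquad h(y)=y^{1-m/2}e^{-y}I_{m/2-1}(y).
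\end{equation}
The function $h$ extends to a positive continuous function on $[0,\infty)$, and $I_\nu(y)\sim e^y/\sqrt{2\pi y}$ as $y\to\infty$ \cite[9.6.10, 9.7.1]{abramowitz}. Hence $h(y)\asymp(1+y)^{-(m-1)/2}$.

The data $\bx$ consist of closed intervals $B_1,\dots,B_n$ known to contain $X_1,\dots,X_n$. The endpoints of $B_i$ satisfy $0\le a_i\le b_i\le\infty$, $a_i<\infty$ and $b_i>0$. Observation $i$ is \emph{exact} if $a_i=b_i=x_i$, and censored otherwise. It is right-censored if $b_i=\infty$. The likelihood is
\[
L(\alpha,\beta)=\prod_{i\text{ exact}}f(x_i;\eta_i(\beta),\alpha)\prod_{i\text{ censored}}\int_{B_i}f(x;\eta_i(\beta),\alpha)\,dx .
\]
Let $n_e$ be the number of exact observations, and let $n_b$ be the number of bounded intervals $B_i$, exact observations included. Without censoring, $n_e=n_b=n$.

\subsection{The Fisher information}

For one uncensored Rician observation, the information matrix of $(\alpha,\eta)$ is $\alpha^{-2}J(\lambda)$, where $\lambda=\eta/\alpha$ is the signal-to-noise ratio. The entries of $J$ involve an integral with no known closed form \cite{idier,achire}. We need the quadratic form $J(\lambda)[s,t]=J_{11}s^2+2J_{12}st+J_{22}t^2$ only up to constants, but uniformly as it degenerates at $\lambda=0$.

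\begin{proposition}\label{fisher}
The matrix $J(\lambda)$ is continuous and positive definite on $(0,\infty)$. We have $J(\lambda)\to\operatorname{diag}(2,1)$ as $\lambda\to\infty$ and $J_{11}(\lambda)\to4$ as $\lambda\to0$. Uniformly in $\lambda>0$ and $(s,t)\in\R^2$,
\begin{equation}\label{form}
J(\lambda)[s,t]\asymp\frac{(2s+\lambda t)^2}{1+\lambda^2}+\frac{\lambda^4s^2}{(1+\lambda^2)^2}.
\end{equation}
Consequently,
\begin{equation}\label{entries}
J_{11}\asymp1,\quad J_{22}\asymp\min(1,\lambda^2),\quad J[1,\lambda]\asymp1+\lambda^2,\quad\det J\asymp\min(1,\lambda^6).
\end{equation}
\end{proposition}

\begin{proof}
See Appendix \ref{appfisher}.
\end{proof}

\section{Bayesian Analysis}

A prior is a nonzero $\sigma$-finite measure $\Pi$ on $(0,\infty)\times\mathcal B$. Since $L>0$, the posterior is proper exactly when
\[
d(\bx)=\int L(\alpha,\beta)\,\Pi(d\alpha,d\beta)<\infty .
\]

\begin{definition}
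The \emph{misfit} $D$ and the \emph{weight} $w$ are
\[
D(\beta)=\Big(\sum_{i=1}^n\dist(\eta_i(\beta),B_i)^2\Big)^{1/2},\qquad
w(\alpha)=\begin{cases}\alpha^{-n_e},&\alpha\le1,\\ \alpha^{-mn_b},&\alpha\ge1.\end{cases}
\]
The set of \emph{exact fits} is $F=\{\beta:D(\beta)=0\}$. For $t>0$ put
\[
T(t)=\int_{\{D(\beta)\le t\alpha\}}w(\alpha)\,\Pi(d\alpha,d\beta),\qquad\text{and let}\qquad \Lambda=\limsup_{t\to\infty}\frac{\log T(t)}{t^2}.
\]
In particular, $\Lambda=\infty$ if some $T(t)$ is infinite.
\end{definition}

\begin{definition}\label{doubling}
A prior $\Pi$ is \emph{doubling} if there is a constant $C$ such that
\[
\Pi(E)\le C\,\Pi\{(2\alpha,\beta):(\alpha,\beta)\in E\}
\]
for every measurable set $E$.
\end{definition}

A prior $\pi(\alpha,\beta)\,d\alpha\,\nu(d\beta)$ is doubling if $\pi(\alpha,\beta)\lesssim\pi(2\alpha,\beta)$. Nothing is required of $\nu$, which may be singular and may have any tails. Thus a power, inverse gamma or half-Cauchy prior for $\alpha$, combined with any independent prior for $\beta$, is doubling. So are all the objective priors below.

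\begin{proposition}\label{sandwich}
There is a constant $N$ such that, for all $(\alpha,\beta)$ and with $u=D(\beta)/\alpha$,
\[
(1+u)^{-N}e^{-u^2/2}\,w(\alpha)\lesssim L(\alpha,\beta)\lesssim(1+u)^{N}e^{-u^2/2}\,w(\alpha).
\]
\end{proposition}

This estimate leads to our main result.

\begin{theorem}\label{main}
Consider the model (\ref{model}) with any data $B_1,\dots,B_n$.
\begin{itemize}
\item[i)] For every prior, the posterior is proper if $\Lambda<1/2$ and improper if $\Lambda>1/2$.
\item[ii)] For every doubling prior, the posterior is proper if and only if
\begin{equation}\label{crit}
T(1)=\int_{\{D(\beta)\le\alpha\}}w(\alpha)\,\Pi(d\alpha,d\beta)<\infty .
\end{equation}
Here $T(1)$ may be replaced by $T(t)$ for any $t>0$.
\item[iii)] Item ii) remains true for $X_i=|\eta_i(\beta)\be_i+\alpha\xi_i|$, where the $\be_i$ are any unit vectors and $(\xi_1,\dots,\xi_n)$ is centered normal with any positive definite covariance matrix $\Sigma$. The $\be_i$ and $\Sigma$ may depend measurably on $\beta$, provided that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$.
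\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{sandwich} and the theorem are proved in Appendix \ref{appmain}.
\end{proof}

Both outcomes occur when $\Lambda=1/2$. Take the single observation $x_1=1$, and put mass $\exp(j^2/2\pm j)$ at $(\alpha,\eta)=(1,1+j)$ for $j=1,2,\dots$. With either sign, $\Lambda=1/2$ and $T(1)<\infty$. By Proposition \ref{sandwich}, the posterior is proper with the minus sign and improper with the plus sign. This also shows that the doubling hypothesis cannot be dropped from item ii).

For computations it is convenient to use the sets
\[
\mathcal T_\alpha=\{\beta:\ a_i-\alpha\le\eta_i(\beta)\le b_i+\alpha\text{ for all }i\}.
\]
They satisfy $\{D\le\alpha\}\subset\mathcal T_\alpha\subset\{D\le\sqrt n\,\alpha\}$. Therefore a doubling prior $\pi(\alpha,\beta)\,d\alpha\,\nu(d\beta)$ gives a proper posterior if and only if
\begin{equation}\label{tube}
\int_0^\infty w(\alpha)V(\alpha)\,d\alpha<\infty,\qquad\text{where } V(\alpha)=\int_{\mathcal T_\alpha}\pi(\alpha,\beta)\,\nu(d\beta).
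\end{equation}

We now evaluate this condition in the one-sample model. Put $a^*=\max_ia_i$ and $b^*=\min_ib_i$. If $a^*>0$ and $b^*<\infty$, then $F=[a^*,b^*]$ is empty, a point or an interval. For uncensored data, $F$ is empty exactly when the $x_i$ are not all equal. We say that a measurable function $g$ \emph{has exponents} $(c_0,c_\infty)$ if $g(t)\asymp t^{c_0}$ on $(0,1]$ and $g(t)\asymp t^{c_\infty}$ on $[1,\infty)$.

\begin{theorem}\label{power}
In the one-sample model suppose that $a^*>0$ and $b^*<\infty$, as is the case if some observation is exact. Let the prior have density
\[
\pi(\alpha,\eta)=g_1(\alpha)\,g_2(\eta)\,g_3(\eta/\alpha),
\]
where $g_1,g_2,g_3$ have exponents $(k_0,k_\infty)$, $(r_0,r_\infty)$, $(c_0,c_\infty)$. The posterior is proper if and only if all of the following hold:
\begin{itemize}
\item[a)] $r_0+c_0>-1$;
\item[b)] $mn_b>\max(k_\infty+r_\infty+2,\ k_\infty-c_0+1)$;
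\item[c)] $F=\emptyset$, or $n_e+\dim F<k_0-c_\infty+2$.
\end{itemize}
\end{theorem}

\begin{proof}
The prior is doubling, because $g_j(2t)\asymp g_j(t)$. We apply (\ref{tube}) with $\mathcal T_\alpha=[a^*-\alpha,b^*+\alpha]\cap(0,\infty)$. For $\alpha>a^*$ this interval reaches zero, so $V(\alpha)=\infty$ unless a) holds. Assume a). Then $V$ is bounded on compact subsets of $(0,\infty)$, and only the two ends of the integral matter.

For large $\alpha$ we have $\eta/\alpha\le2$ on $\mathcal T_\alpha$, whence
\[
w(\alpha)V(\alpha)\asymp\alpha^{-\delta}\Big(1+\int_1^\alpha\eta^{r_\infty+c_0}\,d\eta\Big),\qquad\delta=mn_b-k_\infty+c_0 .
\]
By Tonelli's theorem, this is integrable at infinity if and only if $\delta>1$ and $\delta>r_\infty+c_0+2$. These two inequalities are b).

For small $\alpha$, the set $\mathcal T_\alpha$ is empty if $F$ is. Otherwise it lies in a fixed compact subset of $(0,\infty)$ and has length of order $\alpha^{1-\dim F}$. Then $w(\alpha)V(\alpha)\asymp\alpha^{k_0-c_\infty+1-\dim F-n_e}$, so integrability at zero is equivalent to c).
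\end{proof}

For $m=2$, $g_1=\alpha^k$, $g_3=1$ and uncensored data that are not all equal, this is (\ref{new}). Condition (\ref{old}) implies $k+r_\infty+2<3n/2$, whereas the true threshold is $2n$. In this setting even the assumption of power tails can be removed. We have $D(\eta)\asymp1+\eta$, so integrating (\ref{crit}) over $\alpha$ shows that a prior $\alpha^k\,d\alpha\,\nu(d\eta)$ gives a proper posterior if and only if
\[
2n>k+1\quad\text{and}\quad\int(1+\eta)^{k+1-2n}\,\nu(d\eta)<\infty .
\]

Applying Theorem \ref{power} to the prior $\alpha^s\eta^t\pi(\alpha,\eta)$ determines the finite moments.

\begin{theorem}\label{moments}
Suppose that the posterior in Theorem \ref{power} is proper, and let $s,t\in\R$. Then $E(\alpha^s\eta^t\mid\bx)<\infty$ if and only if a), b) and c) hold after adding $s$ to $k_0,k_\infty$ and $t$ to $r_0,r_\infty$. When $F=\emptyset$ and $r_0=r_\infty=r$, this reduces to
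\[
t>-1-r-c_0\quad\text{and}\quad s+t<mn_b-k_\infty-r-2 .
\]
\end{theorem}

\section{Objective Priors}

Throughout this section we consider the one-sample Rician model with at least one exact observation. The other observations may be censored in any way. The priors are computed from the information of an uncensored observation. Since $n_e\ge1$, condition c) of Theorem \ref{power} is equivalent to $F=\emptyset$ whenever $k_0-c_\infty\le-1$.

\subsection{Power prior}

The prior of Lauwers et al.\ \cite{lauwers} is $\pi_P(\alpha,\eta)=\alpha^{-1-\epsilon}\eta^{\epsilon-1}$. Proposition 4.1 of \cite{achire} gives impropriety for $\epsilon\le0$, and for $\epsilon>0$ it gives propriety when $n\ge2\epsilon$. In fact the required sample size does not grow with $\epsilon$.

\begin{proposition}
The posterior under $\pi_P$ is proper if and only if $\epsilon>0$ and $F=\emptyset$. In that case $E(\alpha^s\eta^t\mid\bx)<\infty$ if and only if $t>-\epsilon$ and $s+t<2n_b$.
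\end{proposition}

\begin{proof}
Take $k_0=k_\infty=-1-\epsilon$, $r_0=r_\infty=\epsilon-1$ and $c_0=c_\infty=0$ in Theorems \ref{power} and \ref{moments}. Condition a) says that $\epsilon>0$. Given this, b) reads $2n_b>0$ and c) reads $F=\emptyset$.
\end{proof}

\subsection{Jeffreys prior}

The Jeffreys prior \cite{jeffreys} is $\pi_J(\alpha,\eta)=\alpha^{-2}\sqrt{\det J(\lambda)}$. It is not a product prior, and in \cite{achire} it is handled through the upper bound $\pi_J\lesssim\alpha^{-2}$. Theorem \ref{power} applies to it directly.

\begin{proposition}
The posterior under $\pi_J$ is proper if and only if $F=\emptyset$. In that case $E(\alpha^s\eta^t\mid\bx)<\infty$ if and only if $t>-4$ and $s+t<2n_b$.
\end{proposition}

\begin{proof}
By (\ref{entries}), Theorems \ref{power} and \ref{moments} apply with $k_0=k_\infty=-2$, $r_0=r_\infty=0$ and $(c_0,c_\infty)=(3,0)$.
\end{proof}

Two distinct observations therefore give a proper posterior in which both parameters have finite mean and variance.

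\subsection{Reference priors}

We use the algorithm of Berger and Bernardo \cite{berger}. Let $\theta$ be the parameter of interest, $\omega$ the nuisance parameter and $\mathcal I$ their information matrix. Choose compact intervals $\Omega_l$ that increase to the range of $\omega$. Let $\pi_l(\omega\mid\theta)$ be the probability density on $\Omega_l$ proportional to $\mathcal I_{\omega\omega}^{1/2}$, and put
\begin{equation}\label{bb}
\pi_l(\theta)=\exp\left\{\frac12\int_{\Omega_l}\pi_l(\omega\mid\theta)\log\frac{\det\mathcal I}{\mathcal I_{\omega\omega}}\,d\omega\right\}.
\end{equation}
The reference prior is the limit of $\pi_l(\theta)\pi_l(\omega\mid\theta)$ divided by its value at a fixed point.

\begin{proposition}\label{ref}
As densities in $(\alpha,\eta)$, and up to constant factors, the reference priors are as follows.
\begin{itemize}
\item[i)] For $(\theta,\omega)=(\lambda,\alpha)$ and any choice of $\Omega_l$,
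\[
\pi_\lambda=\alpha^{-2}\sqrt{\det J(\lambda)\big/J(\lambda)[1,\lambda]}.
\]
\item[ii)] For $(\theta,\omega)=(\alpha,\eta)$ and any choice of $\Omega_l$,
\[
\pi_\alpha=\alpha^{-1}\sqrt{J_{22}(\lambda)}.
\]
\item[iii)] For $(\theta,\omega)=(\eta,\alpha)$, let $\Omega_l=[e^{-\sigma_l},e^{\tau_l}]$ and suppose that $2\tau_l/(\sqrt2\sigma_l+2\tau_l)\to q\in[0,1]$. Then
\[
\pi_\eta=\alpha^{-1}\eta^{\gamma}\sqrt{J_{11}(\lambda)},\qquad\gamma=3q+\frac{\sqrt2-1}{2}(1-q)^2-(2-\sqrt2)q^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix \ref{appref}.
\end{proof}

The prior $\pi_\lambda$ also serves for the Rician factor $\lambda^2/2$. Dependence on the sets $\Omega_l$, as in item iii), is a known feature of the algorithm \cite{berger}. As $q$ runs through $[0,1]$, the exponent $\gamma$ increases from $(\sqrt2-1)/2$ to $1+\sqrt2$. The choice $\Omega_l=[1/l,l]$ gives $\gamma=(27\sqrt2-35)/2\approx1.59$.

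\begin{proposition}
The posteriors under $\pi_\lambda$ and $\pi_\alpha$ are proper if and only if $F=\emptyset$. The posterior under $\pi_\eta$ is proper if and only if $F=\emptyset$ and $2n_b>1+\gamma$. For uncensored data and every $q$, each of the three is proper if and only if the $x_i$ are not all equal.
\end{proposition}

\begin{proof}
By (\ref{entries}), the priors have the exponents in the following table. Its last column, which comes from Theorem \ref{moments}, refers to the case of a proper posterior.
\[
\begin{array}{c|ccc|l}
&k_0=k_\infty&r_0=r_\infty&(c_0,c_\infty)&E(\alpha^s\eta^t\mid\bx)<\infty\text{ exactly when}\\ \hline
\pi_\lambda&-2&0&(3,-1)&t>-4,\ \ s+t<2n_b\\
\pi_\alpha&-1&0&(1,0)&t>-2,\ \ s+t<2n_b-1\\
\pi_\eta&-1&\gamma&(0,0)&t>-1-\gamma,\ \ s+t<2n_b-1-\gamma
\end{array}
\]
In each row, condition a) holds and $k_0-c_\infty=-1$. Condition b) reads $2n_b>0$, $2n_b>1$ and $2n_b>1+\gamma$, respectively. The last assertion follows from $1+\gamma\le2+\sqrt2<4$.
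\end{proof}

\section{Application to Regression}

\subsection{Log-linear regression under power priors}

Let $\eta_i(\beta)=\exp(z_i^\top\beta)$, where $\beta\in\R^p$ and the $z_i$ are known. This includes the diffusion tensor model \cite{gasbarra,wegmann}. The counterpart of a power of $\eta$ is the density $\exp(v^\top\beta)$ with $v\in\R^p$. Let $\mathcal C$ be the set of nonnegative combinations of those $z_i$ for which $b_i<\infty$, and put
\[
P=\{\beta:\ z_i^\top\beta\le1\text{ whenever }b_i<\infty\},\qquad\kappa=\sup_{\beta\in P}v^\top\beta .
\]
The set $F$ is now a polyhedron, and the conditions below can all be checked by linear programming.

\begin{theorem}\label{loglin}
Let $\pi(\alpha,\beta)=g(\alpha)\exp(v^\top\beta)$, where $g$ has exponents $(k_0,k_\infty)$. For any $m$, any design and any censoring, the posterior is proper if and only if all of the following hold:
\begin{itemize}
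\item[a)] $v$ is an interior point of $\mathcal C$ in $\R^p$;
\item[b)] $mn_b>k_\infty+1+\kappa$;
\item[c)] $F=\emptyset$, or $n_e+\dim F<k_0+1+p$.
\end{itemize}
\end{theorem}

\begin{proof}
We use (\ref{tube}), in which $V=gG$ and $G(\alpha)=\int_{\mathcal T_\alpha}e^{v^\top\beta}d\beta$ is nondecreasing. For large $\alpha$ the lower constraints in $\mathcal T_\alpha$ are void, and
\begin{equation}\label{incl}
(\log\alpha)P\subset\mathcal T_\alpha\subset(\log2\alpha)P .
\end{equation}
If a) fails, separation gives $y\ne0$ such that $v^\top y\ge0$ and $z_i^\top y\le0$ whenever $b_i<\infty$. The set $P$ contains a ball about zero together with all its translates by positive multiples of $y$. Hence $G(\alpha)=\infty$ for large $\alpha$, and the posterior is improper.

Assume a). For some $\delta>0$, the $2p$ vectors obtained by changing one coordinate of $v$ by $\pm\delta$ lie in $\mathcal C$. The corresponding linear forms are bounded above on $P$, say by $K$. Therefore
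\begin{equation}\label{decay}
v^\top\beta\le sK-\delta\|\beta\|_\infty\qquad(\beta\in sP,\ s>0).
\end{equation}
It follows that $G_0=\int_Pe^{v^\top\beta}d\beta$ is finite and positive, and that $\kappa$ is attained at some $\beta^*\in P$. For $s\ge1$, convexity gives $(s-1)\beta^*+P\subset sP$, so
\[
e^{(s-1)\kappa}G_0\le\int_{sP}e^{v^\top\beta}d\beta=s^p\int_Pe^{sv^\top\beta}d\beta\le s^pe^{(s-1)\kappa}G_0 .
\]
By (\ref{incl}), $\alpha^\kappa\lesssim G(\alpha)\lesssim\alpha^\kappa(\log\alpha)^p$ for large $\alpha$. Thus $G$ is locally bounded, and (\ref{tube}) converges at infinity exactly under b).

For small $\alpha$, write $F=\{\beta:A\beta\le c\}$, with a row $z_i^\top\beta\le\log b_i$ for each $b_i<\infty$ and a row $-z_i^\top\beta\le-\log a_i$ for each $a_i>0$. The set $\mathcal T_\alpha$ is obtained by increasing every entry of $c$ by an amount of order $\alpha$. If $F=\emptyset$, Farkas' lemma gives $y\ge0$ with $y^\top A=0$ and $y^\top c<0$. Then $\mathcal T_\alpha=\emptyset$ for small $\alpha$.

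If $F\ne\emptyset$, Hoffman's theorem \cite{hoffman} states that $\dist(\beta,F)\lesssim\max_j(A\beta-c)_j^+$ on $\R^p$. So there are $C_1,C_2>0$ such that, for small $\alpha$,
\[
\{\dist(\cdot,F)\le C_1\alpha\}\subset\mathcal T_\alpha\subset\{\dist(\cdot,F)\le C_2\alpha\}.
\]
Use coordinates along the affine hull of $F$ and orthogonal to it. A bounded, relatively open part of $F$ gives $G(\alpha)\gtrsim\alpha^{p-\dim F}$. The reverse bound also holds, because $\mathcal T_\alpha$ lies in a fixed set $sP$, on which the integrand decays exponentially by (\ref{decay}). Hence $w(\alpha)V(\alpha)\asymp\alpha^{k_0-n_e+p-\dim F}$, and (\ref{tube}) converges at zero exactly under c).
\end{proof}

If the design has an intercept, then $\mathcal C$ lies in a half-space and a) fails for $v=0$. A flat prior on $\beta$, as specified for the single-voxel model in \cite[Section 3.3]{gasbarra}, then gives an improper posterior whatever the sample size.

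\subsection{The Jeffreys prior in nonlinear regression}

Let $m=2$, let $\mathcal B\subset\R^p$ be open, and let $\boldsymbol\eta=(\eta_1,\dots,\eta_n):\mathcal B\to(0,\infty)^n$ be continuously differentiable. We assume that its Jacobian matrix $\dot{\boldsymbol\eta}$ has rank $p$ somewhere. The information of the uncensored experiment is the quadratic form
\[
\mathcal I[s,y]=\alpha^{-2}\sum_{i=1}^nJ(\eta_i/\alpha)[s,\nabla\eta_i^\top y],\qquad(s,y)\in\R\times\R^p,
\]
and the Jeffreys prior is $\pi_J=\sqrt{\det\mathcal I}$. Let $\mu(d\beta)=\det(\dot{\boldsymbol\eta}^\top\dot{\boldsymbol\eta})^{1/2}d\beta$ be the area measure of the regression surface.

We say that $\boldsymbol\eta$ has \emph{bounded multiplicity} if there is an $M$ such that, for every set $S$ of $p$ indices, almost every point of $\R^p$ has at most $M$ preimages under $\boldsymbol\eta_S=(\eta_i)_{i\in S}$. Linear and log-linear models have this property with $M=1$.

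More generally, it holds if each $\eta_i$ is a polynomial in $\beta$ and in exponentials of linear forms in $\beta$, as in multi-exponential decay. Indeed, Khovanskii \cite{khovanskii} bounds the number of nondegenerate real solutions of $p$ such equations in terms of $p$, the degrees and the number of exponentials. By Sard's theorem, almost every value of $\boldsymbol\eta_S$ is regular.

\begin{theorem}\label{jeffreg}
The prior $\pi_J$ is doubling, so (\ref{crit}) decides the propriety of its posterior for any data. Suppose further that $\boldsymbol\eta$ has bounded multiplicity and that no observation is right-censored.
\begin{itemize}
\item[i)] If $\inf_\beta D(\beta)>0$, the posterior is proper.
\item[ii)] If all $a_i>0$, the posterior is proper if and only if $\int_{\{D\le1\}}D^{-n_e-p}\,d\mu<\infty$.
\item[iii)] In the log-linear model with a design of rank $p$, the posterior is proper if and only if $F=\emptyset$.
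\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{form}),
\[
\mathcal I[s/\alpha,y]\asymp\sum_{i=1}^n\left\{\frac{(2s+\eta_i\nabla\eta_i^\top y)^2}{\alpha^2(\alpha^2+\eta_i^2)}+\frac{\eta_i^4s^2}{\alpha^4(\alpha^2+\eta_i^2)^2}\right\}.
\]
The numerators do not involve $\alpha$, so replacing $\alpha$ by $2\alpha$ multiplies each term by a factor in $[2^{-8},1]$. As a form in $(s,y)$, the left side has determinant $\alpha^{-2}\pi_J^2$. The determinant is monotone on nonnegative forms. Hence $\pi_J(\alpha,\beta)\asymp\pi_J(2\alpha,\beta)$, and $\pi_J$ is doubling.

By Proposition \ref{fisher}, $J(\lambda)[s,t]\lesssim s^2+t^2$ for all $\lambda$, and the reverse bound holds for $\lambda\ge1$. Taking determinants gives
\begin{equation}\label{area}
\pi_J(\alpha,\beta)\lesssim\alpha^{-p-1}\det(\dot{\boldsymbol\eta}^\top\dot{\boldsymbol\eta})^{1/2},\qquad\text{with }\asymp\text{ where }\min_i\eta_i\ge\alpha .
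\end{equation}
On $\{D\le\alpha\}$ we have $0<\eta_i\le b_i+\alpha$. The Cauchy--Binet formula and the change of variables formula with multiplicities yield
\[
\mu\{D\le\alpha\}\le\sum_S\int_{\{D\le\alpha\}}|\det\dot{\boldsymbol\eta}_S|\,d\beta\le M\sum_S\prod_{i\in S}(b_i+\alpha)\lesssim(1+\alpha)^p .
\]
For any $\alpha_0>0$, the part of $T(1)$ with $\alpha\ge\alpha_0$ is therefore at most a constant times $\int_{\alpha_0}^\infty\alpha^{-2n-1}d\alpha$, which is finite. This proves i).

For ii), take $\alpha_0=\min(1,\min_ia_i/2)$. If $D\le\alpha\le\alpha_0$, then $\eta_i\ge a_i-\alpha\ge\alpha$ for all $i$. By (\ref{area}), the remaining part of $T(1)$ is comparable to
\[
\int_{\{D\le\alpha_0\}}\int_{D(\beta)}^{\alpha_0}\alpha^{-n_e-p-1}\,d\alpha\,\mu(d\beta).
\]
Since $\mu\{D\le1\}<\infty$, this is finite exactly under the stated condition.

For iii), if $F=\emptyset$, then the argument with Farkas' lemma in the previous proof gives $\inf D>0$, and i) applies. If $\beta_0\in F$, there is $c>0$ such that the ball $|\beta-\beta_0|\le c\alpha$ lies in $\{D\le\alpha\}$ for small $\alpha$. On this ball $\pi_J\asymp\alpha^{-p-1}$, by (\ref{area}) and because all $\eta_i(\beta_0)$ are positive. Thus $T(1)\gtrsim\int_0^{\alpha_1}\alpha^{-n_e-1}d\alpha=\infty$ for some $\alpha_1>0$.
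\end{proof}

For uncensored log-linear data, $F=\emptyset$ means that $(\log x_i)_i$ lies outside the column space of the design. When $n>p$, this holds with probability one.

\section{Conclusions}

Up to polynomial factors in the standardized misfit, the Rician likelihood is a Gaussian function of that misfit times a weight. The weight counts exact observations once when the noise level is small, and bounded observations twice when it is large. This gives an exact propriety criterion for all doubling priors, with covariates, censoring and correlated noise. It replaces the sufficient condition of \cite{achire} by the exact condition (\ref{new}). It also shows that two distinct observations suffice for the Jeffreys prior, the reference priors and every power prior with $\epsilon>0$.

For priors that are not doubling, Theorem \ref{main} leaves only the boundary case $\Lambda=1/2$, where either outcome can occur. We have not treated objective priors computed from the information of a censored experiment, or models in which the noise level depends on covariates through unbounded coefficients.

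\appendix

\section{Proof of Theorem \ref{main}}\label{appmain}

\noindent\textbf{Proof of Proposition \ref{sandwich}.} Consider one observation, with interval $B$, endpoints $a,b$ and amplitude $\eta\ge0$. Let $\ell$ be its factor in the likelihood, and put $u=\dist(\eta,B)/\alpha$. We claim that
\begin{equation}\label{one}
(1+u)^{-m}e^{-u^2/2}w_B(\alpha)\lesssim\ell\lesssim(1+u)^{m}e^{-u^2/2}w_B(\alpha),
\end{equation}
where
\[
w_B(\alpha)=\begin{cases}\alpha^{-1}(1+\alpha)^{1-m},&a=b,\\(1+\alpha)^{-m},&a<b<\infty,\\1,&b=\infty.\end{cases}
\]

Suppose first that $a=b=x$. By (\ref{chi}),
\[
\ell\asymp\alpha^{-1}(\alpha^2+\eta)^{-(m-1)/2}e^{-u^2/2}.
\]
We have $\eta\le x+u\alpha$, and also $x\le\eta+u\alpha\le\eta+x/2+u^2\alpha^2/(2x)$. These inequalities give
\[
(1+u)^{-2}(1+\alpha)^2\lesssim\alpha^2+\eta\lesssim(1+u)(1+\alpha)^2,
\]
and (\ref{one}) follows.

Suppose next that $a<b$. Then $\ell$ is the probability that $Y=\eta\be+\alpha\xi$ lies in the shell $\{y\in\R^m:|y|\in B\}$. Every point of this shell is at distance at least $u\alpha$ from $\eta\be$. Hence
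\[
\ell\le \Pr(|\xi|\ge u)\lesssim(1+u)^me^{-u^2/2}.
\]
If $b<\infty$, the shell has finite volume, and bounding the density of $Y$ on it also gives $\ell\lesssim\alpha^{-m}e^{-u^2/2}$. This proves the upper bound in (\ref{one}).

For the lower bound, put
\[
r=\frac{\min\{\alpha,(b-a)/2\}}{1+u}.
\]
There is a number $c\in[a+r,b-r]$ within distance $r$ of the point of $B$ nearest to $\eta$. The ball with center $c\be$ and radius $r$ lies in the shell, and all its points are within $u\alpha+2r$ of $\eta\be$. Since $r/\alpha\le1/(1+u)$, we have $(u+2r/\alpha)^2\le u^2+8$. Integrating the density of $Y$ over the ball gives
\[
\ell\gtrsim(r/\alpha)^me^{-u^2/2}\asymp(1+u)^{-m}e^{-u^2/2}w_B(\alpha).
\]

Finally, multiply (\ref{one}) over the observations. The numbers $u_i$ satisfy $\sum_iu_i^2=D^2/\alpha^2$, and $\prod_iw_{B_i}(\alpha)=\alpha^{-n_e}(1+\alpha)^{n_e-mn_b}\asymp w(\alpha)$. The proposition follows with $N=mn$. \qed

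\medskip
\noindent\textbf{Proof of item i).} Integrate the lower bound of Proposition \ref{sandwich} over $\{D\le t\alpha\}$, and the upper bound over the sets $\{j\alpha\le D<(j+1)\alpha\}$. With constants that do not depend on $t>0$, we obtain
\begin{equation}\label{series}
(1+t)^{-N}e^{-t^2/2}\,T(t)\lesssim d(\bx)\lesssim\sum_{j=0}^\infty(2+j)^Ne^{-j^2/2}\,T(j+1).
\end{equation}
If $d(\bx)<\infty$, the first inequality gives $\Lambda\le1/2$. If $\Lambda<1/2$, then $T$ is finite everywhere, and for some $\theta<1/2$ we have $T(t)\le e^{\theta t^2}$ for all large $t$. The series then converges.

\medskip
\noindent\textbf{Proof of item ii).} For every measurable $\varphi\ge0$,
\begin{equation}\label{shift}
\int\varphi(\alpha,\beta)\,d\Pi\le C\int\varphi(\alpha/2,\beta)\,d\Pi .
\end{equation}
For indicator functions this is Definition \ref{doubling}, and the general case follows by monotone convergence. Take $\varphi=w(\alpha)\mathbf 1\{D\le2t\alpha\}$. Since $w(\alpha/2)\le2^{mn}w(\alpha)$, we get
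\[
T(2t)\le2^{mn}C\,T(t)\qquad(t>0).
\]
Thus, if $T$ is finite at one point, it is finite everywhere and grows at most polynomially. Both implications now follow from (\ref{series}).

\medskip
\noindent\textbf{Proof of item iii).} Let $L_\Sigma$ be the new likelihood. At a fixed $\beta$, apply to the $i$th signal and noise an orthogonal map that sends $\be_i$ to $\be$. This changes neither the magnitudes nor the eigenvalues of $\Sigma$, so we may assume that $\be_i=\be$.

Choose an integer $j\ge0$ such that the eigenvalues lie in $[4^{-j},4^j]$ for all $\beta$. Up to constant factors, the centered normal density with covariance $\alpha^2\Sigma$ is bounded below by the isotropic one with standard deviation $2^{-j}\alpha$, and above by the one with standard deviation $2^j\alpha$. The likelihood is the integral of the translated density over a product of spheres, for exact observations, and shells, for censored ones. Hence
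\[
L(2^{-j}\alpha,\beta)\lesssim L_\Sigma(\alpha,\beta)\lesssim L(2^j\alpha,\beta).
\]
By Proposition \ref{sandwich}, the left side is at least a constant times $w(\alpha)$ on $\{D\le\alpha\}$. By $j$ applications of (\ref{shift}), the integral of the right side is at most $C^jd(\bx)$. So $T(1)\lesssim\int L_\Sigma\,d\Pi\lesssim d(\bx)$, and item ii) completes the proof. \qed

\section{Proof of Proposition \ref{fisher}}\label{appfisher}

Let $R=I_1/I_0$, and define $H_0$ and $H_\infty$ by
\[
R(y)=\frac y2-y^3H_0(y)=1-\frac{H_\infty(y)}{y}.
\]
The expansions \cite[9.6.10, 9.7.1]{abramowitz} show that both functions are bounded and continuous on $(0,\infty)$, with $H_0(y)\to1/16$ as $y\to0$ and $H_\infty(y)\to1/2$ as $y\to\infty$.

Take $\alpha=1$ and $X=|\lambda\be+\xi|$, using the same standard normal $\xi\in\R^2$ for every $\lambda$. The scores are
\[
S_\alpha=X^2+\lambda^2-2-2\lambda XR(\lambda X),\qquad S_\eta=XR(\lambda X)-\lambda,
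\]
and $J(\lambda)[s,t]=E(sS_\alpha+tS_\eta)^2$. Continuity of $J$ follows by dominated convergence. If $sS_\alpha+tS_\eta=0$ almost surely, then this continuous function of $X$ vanishes on $(0,\infty)$. As $X\to\infty$ we have $S_\alpha\sim X^2$ and $S_\eta\sim X$, so $s=t=0$. Thus $J$ is positive definite, and (\ref{form}) holds uniformly on compact subsets of $(0,\infty)$.

\medskip
\noindent\textbf{Large $\lambda$.} We have
\[
S_\alpha=(X-\lambda)^2-2+2H_\infty(\lambda X),\qquad S_\eta=X-\lambda-H_\infty(\lambda X)/\lambda .
\]
Moreover $|X-\lambda|\le|\xi|$, and $X-\lambda\to\zeta=\be^\top\xi$ as $\lambda\to\infty$. By dominated convergence, $(S_\alpha,S_\eta)\to(\zeta^2-1,\zeta)$ in $L^2$. Hence $J\to\operatorname{diag}(2,1)$. The matrix of the right side of (\ref{form}) tends to the identity, so (\ref{form}) holds uniformly for large $\lambda$.

\medskip
\noindent\textbf{Small $\lambda$.} Put $U=S_\eta/\lambda$ and $W=(S_\alpha-2U)/\lambda^2$, so that
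\begin{equation}\label{uw}
sS_\alpha+tS_\eta=(2s+\lambda t)U+\lambda^2sW .
\end{equation}
From $S_\alpha=X^2-\lambda^2-2-2\lambda^2U$ and the definition of $H_0$, we find
\[
U=\frac{X^2}{2}-1-\lambda^2X^4H_0(\lambda X),\qquad W=2X^4H_0(\lambda X)-2U-1 .
\]
For $\lambda\le1$, both are bounded in absolute value by a constant times $(1+|\xi|)^4$. Let $Q=|\xi|^2/2$, which is standard exponential. As $\lambda\to0$,
\[
(U,W)\to\left(Q-1,\ \tfrac12Q^2-2Q+1\right)\quad\text{in }L^2 .
\]
Up to sign, these limits are the Laguerre polynomials of degrees one and two, which are orthonormal. So the Gram matrix of $(U,W)$ tends to the identity. By (\ref{uw}),
\[
J(\lambda)[s,t]=(1+o(1))\{(2s+\lambda t)^2+\lambda^4s^2\}
\]
uniformly in $(s,t)$. This gives $J_{11}\to4$ and completes the proof of (\ref{form}).

The first three estimates in (\ref{entries}) follow by evaluating (\ref{form}) at $(1,0)$, $(0,1)$ and $(1,\lambda)$. The last holds because the right side of (\ref{form}) has determinant $\lambda^6/(1+\lambda^2)^3$. \qed

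\section{Proof of Proposition \ref{ref}}\label{appref}

\noindent\textbf{Proof of item i).} In the coordinates $(\lambda,\alpha)$, the information form is $\alpha^{-2}J[d\alpha,\lambda\,d\alpha+\alpha\,d\lambda]$. Hence $\mathcal I_{\alpha\alpha}=\alpha^{-2}J[1,\lambda]$ and $\det\mathcal I=\alpha^{-2}\det J$. So $\pi_l(\alpha\mid\lambda)$ is a multiple of $1/\alpha$ that does not depend on $\lambda$, and $\pi_l(\lambda)=(\det J/J[1,\lambda])^{1/2}$. Returning to $(\alpha,\eta)$ contributes the Jacobian factor $1/\alpha$.

\medskip
\noindent\textbf{Proof of item ii).} Here $\pi_l(\eta\mid\alpha)=J_{22}(\eta/\alpha)^{1/2}/N_l(\alpha)$, with a normalizing constant $N_l(\alpha)$. Since $J_{22}$ is bounded and tends to $1$ at infinity, $N_l(\alpha)/|\Omega_l|\to1$ for each $\alpha$. Also $\det\mathcal I/\mathcal I_{\eta\eta}=\alpha^{-2}\det J/J_{22}$. By Proposition \ref{fisher}, the function $J_{22}^{1/2}\log(\det J/J_{22})$ is bounded and tends to $\log2$ at infinity. Its average over $\eta\in\Omega_l$ has the same limit. So (\ref{bb}) gives $\pi_l(\alpha)\to\sqrt2/\alpha$, and the formula follows.

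\medskip
\noindent\textbf{Proof of item iii).} Put $y=\log\eta$ and $s=\log(\alpha/\eta)$, and define
\[
a(s)=J_{11}(e^{-s})^{1/2},\qquad\phi(s)=-s+\frac12\log\frac{\det J(e^{-s})}{J_{11}(e^{-s})}.
\]
Then $\frac12\log(\det\mathcal I/\mathcal I_{\alpha\alpha})=-y+\phi(s)$. By Proposition \ref{fisher}, $a(s)\to\sqrt2$ and $\phi(s)=-s+O(1)$ as $s\to-\infty$, while $a(s)\to2$ and $\phi(s)=-4s+O(1)$ as $s\to\infty$. With
\[
N_l(y)=\int_{-\sigma_l-y}^{\tau_l-y}a(s)\,ds,\qquad\Phi_l(y)=\int_{-\sigma_l-y}^{\tau_l-y}a(s)\phi(s)\,ds,
\]
the algorithm gives
\[
\pi_l(\alpha\mid\eta)=\frac{a(s)}{\alpha N_l(y)},\qquad\log\pi_l(\eta)=-y+\frac{\Phi_l(y)}{N_l(y)} .
\]
Let $M_l=\sqrt2\sigma_l+2\tau_l$. Since $\sigma_l,\tau_l\to\infty$, we have, uniformly for $y$ in compact sets,
\begin{align*}
N_l&=M_l+o(M_l),& N_l'&=\sqrt2-2+o(1),\\
\Phi_l&=\sigma_l^2/\sqrt2-4\tau_l^2+o(M_l^2),&\Phi_l'&=\sqrt2\sigma_l+8\tau_l+o(M_l).
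\end{align*}
By assumption, $\tau_l/M_l\to q/2$ and $\sigma_l/M_l\to(1-q)/\sqrt2$. Therefore
\[
\frac{d}{dy}\log\pi_l(e^y)=-1+\frac{\Phi_l'}{N_l}-\frac{\Phi_lN_l'}{N_l^2}\longrightarrow3q+(2-\sqrt2)\left(\frac{(1-q)^2}{2\sqrt2}-q^2\right)=\gamma
\]
locally uniformly. Integrating in $y$ gives $\pi_l(\eta)/\pi_l(1)\to\eta^\gamma$. Since $N_l(y)/N_l(0)\to1$, the limiting prior is proportional to $\alpha^{-1}\eta^\gamma J_{11}(\lambda)^{1/2}$. \qed

\end{document}
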